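# The Complexity of Finite-State Approximation by Loop Collapsing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pereira and Wright approximate a context-free grammar by unfolding its LR(0) machine, collapsing the loops in its stacks, and minimizing the resulting finite automaton. The unfolded automaton is often huge and the minimized one tiny, so we ask whether the second can be obtained cheaply without the first. In general it cannot. Deciding whether the approximation accepts one fixed string of length three is EXPSPACE-complete. This holds even for grammars that all generate the same two-state regular language and whose minimized approximations have at most six states. The problem is PSPACE-complete when the LR(0) machine is given. We also show that the known triply exponential bound on the size of the minimized approximation is attained.

## 1 Motivation

A finite-state approximation of a context-free grammar (CFG) is meant to be cheaper to use than the grammar. In the method of Pereira and Wright [10], the price is paid at compilation, largely on an automaton that is then discarded. Their example passes through 2615 states on its way to a deterministic automaton (DFA) with 16. Grimley Evans [2] reports an 18-rule grammar that passes through 56272 states on its way to 13.

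Such figures suggest that there should be a shortcut. One might hope to compute the final automaton in time polynomial in its own size and that of the grammar. Failing that, one might evaluate the approximation on demand, for just the strings that are presented to it. Both hopes depend on a question that seems not to have been asked: *how hard is it to decide whether the approximation of a given grammar accepts a given string?*

For the grammar itself, this takes polynomial time. We will show that for the approximation it is complete for exponential space, so neither shortcut exists in general. The conclusion needs no unproved assumption. Its cause is that collapsing loops does more than discard information. It also lets the automaton detect whether a state occurs anywhere in its stack, and this test is enough to make the *errors* of the approximation encode the computations of a Turing machine with an exponentially long tape.

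## 2 The Simulation Method

### 2.1 Collapsed Stacks

Let $G$ be a CFG with start symbol $S$. Its size $|G|$ is the number of symbol occurrences in its rules. Its LR(0) *characteristic machine* $\mathcal M(G)$ has sets of dotted rules as states, initial state $s_0$ and transition function $\delta$. A state *expects* a nonterminal if that nonterminal immediately follows the dot in one of its rules. No transition enters $s_0$. All transitions into any other state carry the same label, its *entry symbol*.

A *collapsed stack* is a path in $\mathcal M(G)$ that starts at $s_0$ and repeats no state. We write it as a sequence of states and call the last one its *top*. The stack consisting of $s_0$ alone is $\iota$. If $\pi$ has top $s$ and $\delta(s,X)=t$, we put

$$\pi\cdot X=\begin{cases}\text{the prefix of }\pi\text{ ending in }t&\text{if }t\text{ occurs in }\pi,\\ \pi t&\text{otherwise,}\end{cases}$$

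and extend the notation to strings of symbols.

The approximation $\mathcal F(G)$ is the nondeterministic automaton (NFA) whose states are the collapsed stacks, with initial state $\iota$, final state $\iota\cdot S$, and the following transitions:

- **Shift:** from $\pi$ to $\pi\cdot x$, reading the terminal $x$.
- **Reduce:** from $\pi\cdot\alpha$ to $\pi\cdot A$, reading nothing, whenever $A\to\alpha$ is a rule and $\pi\cdot A$ is defined.

This is the automaton of [10, §3.1], with each class of stacks represented by its uncollapsible member. It is *sound*, meaning that $L(G)\subseteq L(\mathcal F(G))$ [10, Proposition 2].

The extended algorithm of [10] treats each set of mutually recursive nonterminals separately. It agrees with the basic algorithm when $G$ is *strongly connected*, that is, when all the nonterminals form one such set.

As an example, take $S\to abSc\mid d$. Here $\iota\cdot abab=\iota\cdot ab$. After reading $abdc$, the automaton can therefore reduce to $\iota\cdot abS$ as well as to $\iota\cdot S$, and so it accepts the non-sentence $abdcc$. The reduction has restored a loop that was never pushed.

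A restored loop must avoid the rest of the stack. Suppose that the machine contains

$$s\xrightarrow{\,B\,}t\longrightarrow v\longrightarrow u\xrightarrow{\,B\,}t,$$

and that $\pi$ has top $s$ and contains neither $t$ nor $u$. Pushing $B$ gives $\pi t$. Popping $B$ can give $\pi$ again. It can also give $\pi tvu$, but only if $v$ does not occur in $\pi$. Our construction is built on this test.

### 2.2 Walkers

We first describe a device that has the test as a primitive. A *walker* $\mathcal W$ with output alphabet $\Sigma$ consists of:

- a finite set of *atoms*;
- a finite set $\Gamma$ of *instructions*, each naming a partial injection on the atoms;
- an initial set $z_0$ of $m\ge1$ atoms;
- a *control*, which is an NFA whose transitions are labeled **go** $a$, **probe** $a$ or **write** $b$, with $a\in\Gamma$ and $b\in\Sigma$.

We require that the initial control state $q_0$ is not final and that only **go** transitions leave it.

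A *position* is a set $z$ of $m$ atoms. Its image $a(z)$ is *defined* if $a$ is defined on every atom of $z$. The walker maintains a *trail* $z_0a_1z_1\cdots a_kz_k$ of distinct positions with $z_i=a_i(z_{i-1})$. The operations act as follows.

- **go** $a$ requires $a(z_k)$ to be defined. If that position is on the trail, the trail is cut back to it. Otherwise the trail is extended to it.
- **probe** $a$ requires $a(z_k)$ to be defined and not on the trail. It changes nothing.
- **write** $b$ adds $b$ at the *left* end of the output.

A run is *successful* if it leads from $q_0$ to a final state and both begins and ends with the one-position trail $z_0$. The outputs of the successful runs form the language $L(\mathcal W)$.

### 2.3 The Grammar of a Walker

The terminal alphabet $\Theta$ of the grammar $G_{\mathcal W}$ is the disjoint union of $\Sigma$, three markers $\vdash,\circ,\dashv$, and a set $\Omega$ of *auxiliary* symbols. The set $\Omega$ contains the two square brackets and three symbols $a,a',a''$ for each instruction $a$.

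Below, $p$ ranges over atoms, $q$ and $r$ over control states, $e$ over probe transitions, $x$ over $\Theta$ and $\omega$ over $\Omega$. A rule with an undefined subscript is omitted.

*Start and padding rules:*

$$S\to R\ \mid\ {\vdash}D_{q_0},\qquad S\to{\vdash}T_p\,]\quad(p\in z_0),$$
$$R\to\omega\mid W\omega\mid Rx,\qquad W\to x\mid Wx.$$

*Control rules:*

$$\begin{array}{ll}
D_q\to{\circ}\,C_q&\text{for every }q,\\
C_q\to a\,D_r&\text{for a transition }(q,\mathbf{go}\ a,r),\\
C_q\to C_r\,b&\text{for a transition }(q,\mathbf{write}\ b,r),\\
C_q\to B_e,\quad B_e\to a''D_r&\text{for a transition }e=(q,\mathbf{probe}\ a,r),\\
C_q\to{\dashv}&\text{for final }q.
\end{array}$$

*Passive rules:*

$$\begin{array}{l}
T_p\to{\circ}\,P_p\,]\ \mid\ D_{q_0}\,]\\
P_p\to a\,T_{a(p)}\,]\ \mid\ a'\,U^a_{a^{-1}(p)}\,]\ \mid\ K_p\,]\\
K_p\to B_e\,H_p\,]\ \mid\ C_q\,]\\
H_p\to a\,T_{a(p)}\,]\\
U^a_p\to a''\,T_p\,]\ \mid\ K_p\,]\\
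D_q\to D_r\,]\\
A\to[\,S\,]\qquad\text{for every nonterminal }A.
\end{array}$$

A passive rule ends in a bracket, so it is never reduced on an input without brackets. Its purpose is to shape the characteristic machine.

Finally we delete the nonterminals unreachable from $S$, which does not change the machine. The grammar has no $\epsilon$-rules. By the last line it is strongly connected and has no useless nonterminals.

## 3 Formal Properties

We will show that the errors of $\mathcal F(G_{\mathcal W})$ are exactly the outputs of $\mathcal W$ behind a fixed prefix, and then that walkers can simulate Turing machines.

### 3.1 The Characteristic Machine

We first record when a push can be undone in only one way.

**Proposition 1.** *In any grammar, if $\pi\cdot X=\pi'\cdot X$ and the top $t$ of this stack lies on no cycle of the characteristic machine, then $\pi=\pi'$. The condition on $t$ holds if every occurrence of $X$ in a right-hand side is followed only by terminals.*

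**Proof:** If $t$ occurred in $\pi$ or $\pi'$, it would lie on a cycle. Hence $\pi t=\pi't$. Under the stated condition on $X$, only terminals follow the dots in $t$. The paths leaving $t$ then have bounded length, so $t$ lies on no cycle. ∎

Now let $G=G_{\mathcal W}$. By inspection of the rules, a state $s$ of $\mathcal M(G)$ either expects no nonterminal or fits one row of the following table, for some set $E(s)$ of atoms.

| Entry symbol | Expected nonterminals |
|---|---|
| none, or $[$ | $S$, $R$, $W$ |
| $\vdash$, $a$ or $a''$ | all $D_q$, and $T_p$ for $p\in E(s)$ |
| $\circ$ | all $C_q$ and $B_e$, and $P_p,K_p$ for $p\in E(s)$ |
| $a'$ | all $C_q$ and $B_e$, and $U^a_p,K_p$ for $p\in E(s)$ |
| $B_e$ | $H_p$ for $p\in E(s)$ |

In the first row, and when nothing is expected, we put $E(s)=\emptyset$. The *rank* of $s$ is $|E(s)|$, and the rank of a stack is that of its top. We need three facts.

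**(a)** *Ranks are at most $m$, and only a transition on $\vdash$ can increase the rank.* For $X\ne{\vdash}$, the rules place $E(\delta(s,X))$ inside the image of $E(s)$ under a partial function: $a$ if $X=a$, its inverse if $X=a'$, and the identity otherwise. A transition on $\vdash$ leads either to a state that expects nothing or to $s_1=\delta(s_0,\vdash)$, and $E(s_1)=z_0$.

**(b)** *If $s$ expects $B_e$, then $E(\delta(s,B_e))=E(s)$.* Indeed, $s$ belongs to the third or fourth row, so it expects $K_p$ exactly for $p\in E(s)$.

For a position $z$, let $\langle z\rangle$ be the closure of the dotted rules $T_p\to{\circ}\bullet P_p\,]$ for $p\in z$ and $D_q\to{\circ}\bullet C_q$ for all $q$.

**(c)** *If $s$ belongs to the second row and $E(s)=z$, then $\delta(s,\circ)=\langle z\rangle$. Hence $\langle z\rangle$ is the only possible state of the third row with atom set $z$.* The only other rules containing $\circ$ are padding rules. They have the dot before $\circ$ only in states that expect $W$ or are entered by $R$ or $W$, and $s$ is not such a state.

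The table also bounds the size of the machine. Right-hand sides have length at most three. So, apart from states within three steps of $s_0$, a state is determined by the last three labels on a path to it and the sets of nonterminals expected where those three transitions start. With $\ell$ atoms, the number of states is therefore polynomial in $|G|$ and $2^\ell$.

### 3.2 The Errors of the Approximation

Let $\Lambda=\Theta^*\Omega\,\Theta^*$ be the set of strings that contain an auxiliary symbol. It has a two-state DFA. Let $w_0$ be the string ${\vdash}{\circ}{\dashv}$.

**Proposition 2.** *For $G=G_{\mathcal W}$ we have $L(G)=\Lambda$ and $L(\mathcal F(G))=\Lambda\cup w_0L(\mathcal W)$.*

**Proof:** The nonterminal $R$ generates $\Lambda$. Any derivation that does not begin with $S\to R$ produces either a bracket or the instruction on a transition leaving $q_0$. Thus $L(G)=\Lambda$. By soundness, it remains to determine which strings without auxiliary symbols are accepted.

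*The shape of an accepting path.* Take an accepting path for such a string and follow it **backward** from $\iota\cdot S$ to $\iota$. Consider a stack whose top has entry symbol $X$. A transition into it is a shift of $X$ if $X$ is a terminal, and a reduction to $X$ otherwise. Consequently no stack on our path has a top with an auxiliary entry symbol, and no rule ending in an auxiliary symbol is used.

Proposition 1 lets us cancel $S$, $R$, $C_q$, $D_q$, $\dashv$ and the symbols of $\Sigma$. Suppose that the first backward step undoes $S\to R$, leading to $\iota\cdot R$. The only rules available there have the form $R\to Rx$. The state $\delta(s_0,Rx)$ has no successors, so undoing the shift of $x$ returns us to $\iota\cdot R$, and we never reach $\iota$.

The first two steps must therefore undo $S\to{\vdash}D_{q_0}$ and $D_{q_0}\to{\circ}C_{q_0}$. They lead to $\pi_0\cdot C_{q_0}$, where $\pi_0=s_0s_1\langle z_0\rangle$.

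From a stack $\pi\cdot C_q$ the path continues in one of four ways, according to the control rule that is undone:

- a *go step* to $(\pi\cdot a{\circ})\cdot C_r$;
- a *write step* to $\pi\cdot C_r$, reading $b$;
- a *probe step* to $(\pi'\cdot a''{\circ})\cdot C_r$, for some $\pi'$ with $\pi'\cdot B_e=\pi\cdot B_e$;
- if $q$ is final, a *stop step* to $\pi$, reading $\dashv$.

Conversely, each such step is a backward path in $\mathcal F(G)$. We call $\pi$ the *base* of $\pi\cdot C_q$. By (a) and (b), the first three kinds of step never increase the rank of the base. They do not visit $\iota$, so a stop step must occur.

Consider the first stop step, with base $\pi$. The top of $\pi$ expects $C_q$ and its entry symbol is not auxiliary, so that symbol is $\circ$. The next stack on the backward path has a top that expects the $D_q$. Its entry symbol must then be $\vdash$, so this top is $s_1$. The stack after that has a top that expects $S$ and is not entered by a bracket, so it is $\iota$, and the path ends.

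It follows that the accepted string is $w_0w$, where $w$ is read from right to left by the write steps, and that the last base has top $\langle z_0\rangle$. Since ranks never increase, *every base on the path has rank $m$*.

*Bases as trails.* We encode a trail $\tau=z_0a_1z_1\cdots a_kz_k$ by

$$\pi(\tau)=s_0\ s_1\ \langle z_0\rangle\ \delta(\langle z_0\rangle,a_1)\ \langle z_1\rangle\ \cdots\ \delta(\langle z_{k-1}\rangle,a_k)\ \langle z_k\rangle .$$

This is a path by (c). When $a(z)$ is defined, the state $\delta(\langle z\rangle,a)$ contains $P_p\to a\bullet T_{a(p)}\,]$ exactly for $p\in z$, so it determines $z$. Thus $\pi(\tau)$ repeats no state.

Let $\pi=\pi(\tau)$ and $z=z_k$. We claim that the steps from base $\pi$ to a base of rank $m$ are exactly the encodings of the walker's moves from $\tau$. This is clear for write steps.

A go step preserves the rank exactly when $a(z)$ is defined. In that case $\delta(\langle z\rangle,a)$ is not on $\pi$, because $z$ differs from the earlier positions. The next state is $\langle a(z)\rangle$, which is on $\pi$ exactly when $a(z)$ is on $\tau$. Hence $\pi\cdot a{\circ}$ encodes the new trail.

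Now consider a probe step that preserves the rank. The state $t=\delta(\langle z\rangle,B_e)$ is not on $\pi$, because of its entry symbol. So $\pi'\cdot B_e=\pi t$, which means that either $\pi'=\pi$ or $\pi t$ is a prefix of $\pi'$.

Let $u$ be the top of $\pi'$. By (b), $E(u)=z$. Since $\delta(u,a'')$ has rank $m$, the state $u$ expects $U^a_p$ for all $p\in z$, and its entry symbol is $a'$. Therefore $\pi'$ properly extends $\pi t$.

The state $v$ preceding $u$ on $\pi'$ must expect $P_{a(p)}$ for every $p\in z$. Hence $a(z)$ is defined, and $v=\langle a(z)\rangle$ by (a) and (c). Now $v$ lies beyond the prefix $\pi$, and $\pi'$ repeats no state. So $a(z)$ is not on $\tau$, and the walker's probe is allowed.

Moreover, $\delta(u,a'')$ is not on $\pi$, because of its entry symbol, so $\pi'\cdot a''$ still has $\pi$ as a prefix. By (c), the following transition on $\circ$ leads to $\langle z\rangle$ and cuts the stack back to $\pi$. The base is unchanged, as required.

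Conversely, suppose that $a(z)$ is defined and not on $\tau$, and put $\pi'=\pi\cdot B_e\,a\,{\circ}\,a'$. The four states visited have different entry symbols, and none of them is on $\pi$:

- the first and fourth have entry symbols that do not occur on $\pi$;
- the second contains dotted rules for the $H_p$, which no state of $\pi$ does;
- the third is $\langle a(z)\rangle$.

Thus $\pi'$ extends $\pi t$. Its top has the same rules with the dot before $B_e$ as $\langle z\rangle$ has, namely $C_q\to\bullet B_e$ and $K_p\to\bullet B_eH_p\,]$ for $p\in z$. Hence $\pi'\cdot B_e=\pi t=\pi\cdot B_e$. As before $\pi'\cdot a''{\circ}=\pi$, so the probe step exists. This proves the claim.

By induction, the bases on an accepting path encode the trails of a run of $\mathcal W$ with output $w$. The last trail ends in $z_0$, so it consists of $z_0$ alone and the run is successful.

In the other direction, a successful run gives a backward path from $\iota\cdot S$ to $\pi_0\cdot C_q$ with $q$ final. A stop step and the shifts of $\circ$ and $\vdash$ complete it to $\iota$. ∎

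### 3.3 Simulating a Turing Machine

Fix a nondeterministic Turing machine $\mathcal T$ with a one-way input over $\Sigma$, one work tape whose ends it can sense, and a nonaccepting initial state. For $n\ge1$ put

$$N=(n+1)2^n+n.$$

For a string $y$ with $|y|\le N$, let $L_n(\mathcal T,y)$ be the set of inputs that $\mathcal T$ can consume and accept in at most $2^N$ steps, starting with $y$ on a work tape of $N$ cells. We construct a walker for this language that has $O(n)$ atoms and a fixed number of instructions.

#### 3.3.1 Counters

A *counter value* is a pair $(c,h_0h_1\cdots h_n)$ with $c\in\{0,1\}$ and $h_i\in\{0,1,*\}$. Its successor under the map $\mathrm{suc}$ is $(c',h_1\cdots h_nh')$, where

- $2c'+h'=c+h_0$ if $h_0$ is a bit;
- $(c',h')=(1,*)$ if $(c,h_0)=(0,*)$.

There is no successor if $(c,h_0)=(1,*)$. Starting from $(0,*h)$, a sequence of $n+1$ steps adds one to the binary number $h$, written least significant bit first, and leaves the overflow in $c$. Hence the orbit $\kappa_0,\kappa_1,\ldots$ of $\kappa_0=(0,0^n*)$ ends at $\kappa_N=(1,*0^n)$. Its members are distinct, since it ends.

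No value takes more than $N$ steps to reach $\kappa_N$. Indeed, a value that reaches $\kappa_N$ has exactly one star, which comes to the front within $n$ steps. At that point the value is either $\kappa_N$ or of the form $(0,*h)$, and every value of the latter form is some $\kappa_i$ with $i\ge n$.

We represent a value by $n+2$ atoms: one for $c$, and one for each pair $(i,h_i)$. For each of the five allowed pairs $(c,h_0)$, the successor map is induced by a partial injection on atoms, which we call a *piece* of $\mathrm{suc}$. The maps $\kappa_N\mapsto\kappa_N$ and $\kappa_N\mapsto\kappa_0$ are likewise induced, cell by cell, by injections defined only on the atoms of $\kappa_N$.

#### 3.3.2 Frames

Write configurations of $\mathcal T$ as strings in $\Delta^N$, for a fixed alphabet $\Delta$. For $b\in\Sigma\cup\{\epsilon\}$, a fixed finite automaton reading two strings in parallel can check that they are configurations related by one step that consumes $b$. Accepting configurations can be recognized by a fixed automaton, and the initial configuration by one with $O(|y|+1)$ states.

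The walker's positions are triples $(g,k,j)$. The *mode* $g\in\Delta^3\cup\{\mathrm{open},\mathrm{close},1,2\}$ is a single atom. The *level* $k$ and the *column* $j$ are counter values, represented by disjoint copies of the counter atoms. The initial position is $z_0=(\mathrm{open},\kappa_N,\kappa_0)$.

An instruction maps one specified mode to a specified mode. It applies to each counter the identity, a piece of $\mathrm{suc}$, the inverse of a piece, or one of the two maps defined on $\kappa_N$. The number of instructions depends only on $\mathcal T$. In the moves below, the control guesses the current mode and the appropriate pieces, and an instruction that does not apply blocks the run.

The trail will always consist of *frames*, all complete except possibly the last. A complete frame at level $k$ has the form

$$(\mathrm{open},k,\kappa_0),\ (g_1,k,\kappa_1),\ \ldots,\ (g_N,k,\kappa_N),\ (\mathrm{close},k,\kappa_N),\ (f,k,\kappa_N),$$

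with $g_i\in\Delta^3$ and a *flag* $f\in\{1,2\}$. The modes $g_1\cdots g_N$ spell a triple $(u,v,u')$ of strings in $\Delta^N$.

The first frame has level $\kappa_N$, and the frame preceding one of level $k$ has level $\mathrm{suc}(k)$. Since $\kappa_N$ has no successor, these levels are distinct. Hence all the positions are distinct, and building a frame never cuts the trail.

The walker can *read* the preceding frame. At level $k$ and column $\kappa_i$, it guesses $g\in\Delta^3$ and probes $(g',\mathrm{suc}(k),\kappa_i)$ for every $g'\in\Delta^3$ other than $g$. All the probes succeed exactly when $g$ is the symbol stored there. At column $\kappa_N$ it can read the preceding flag in the same way.

The control has the following phases and starts in Fill(0). Passing from one phase to another is a jump within the finite control.

**Fill($f$).** Guess a *type*, either "split" or some $b\in\Sigma\cup\{\epsilon\}$. Advance the column repeatedly, choosing a mode in $\Delta^3$ each time and, if $f\ne0$, reading the corresponding symbol of the preceding frame. Then go to mode close by an instruction that requires column $\kappa_N$.

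Let $(u,v,u')$ be the triple written and $(\bar u,\bar v,\bar u')$ the triple read. During the pass, check that:

- if $f=0$, then $u$ is initial and $u'$ is accepting;
- if $f=1$, then $(u,u')=(\bar u,\bar v)$;
- if $f=2$, then $(u,u')=(\bar v,\bar u')$;
- if the type is $b$, then $u'$ follows from $u$ by one step consuming $b$.

If the type is "split", continue with Call(2). Otherwise write $b$, unless it is empty, and continue with Return.

**Call($f$).** Go to mode $f$. Then go to $(\mathrm{open},k',\kappa_0)$ for some $k'$ whose successor is the current level, and continue with Fill($f$).

**Return.** At level $\kappa_N$, go to $z_0$ and accept, using an instruction that requires this level. At any other level $k$, read the preceding flag and go to $(\mathrm{close},\mathrm{suc}(k),\kappa_N)$. This erases the last frame and that flag. Continue with Call(1) if the flag was 2, and with Return if it was 1.

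Each phase preserves the stated form of the trail. A successful run therefore traverses a binary tree of triples from right to left. An inner node $(u,v,u')$ has children of the forms $(u,\cdot,v)$ and $(v,\cdot,u')$, and each leaf is a step of $\mathcal T$. The leaves, in order, form an accepting computation whose input is the walker's output. The level of a node at depth $i$ reaches $\kappa_N$ in $i$ steps. So the tree has height at most $N$, and the computation has at most $2^N$ steps.

Conversely, repeatedly halving an accepting computation of at most $2^N$ steps gives such a tree of height at most $N$. The walker can traverse it using level $\kappa_{N-i}$ at depth $i$.

The walker thus has language $L_n(\mathcal T,y)$. Its control has size polynomial in $|y|$ and does not depend on $n$. Combining this with Proposition 2 and the count of states in Section 3.1 gives our main technical result.

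**Proposition 3.** *For each $\mathcal T$ there are fixed alphabets $\Omega\subset\Theta$ with the following property. Given $n$ and $y$ with $|y|\le N$, one can construct in time polynomial in $n+|y|$ a strongly connected grammar $G$, without $\epsilon$-rules or useless nonterminals, such that*

$$L(G)=\Lambda\qquad\text{and}\qquad L(\mathcal F(G))=\Lambda\cup w_0\,L_n(\mathcal T,y).$$

*The machine $\mathcal M(G)$ has $2^{O(n)}$ states. If $y$ is empty, then $|G|=O(n)$.*

## 4 Complexity and Size

We can now answer the question of Section 1. Completeness refers to polynomial-time many-one reductions.

**Proposition 4.** *Deciding whether $w\in L(\mathcal F(G))$, given $G$ and $w$, is EXPSPACE-complete. It is PSPACE-complete if $\mathcal M(G)$ is also part of the input. Both lower bounds hold under all of the following restrictions together:*

1. *the terminal alphabet is fixed and $w=w_0$;*
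2. *$G$ is strongly connected and has no $\epsilon$-rules or useless nonterminals;*
3. *$L(G)=\Lambda$, and $L(\mathcal F(G))$ is either $\Lambda$ or $\Lambda\cup\{w_0\}$.*

**Proof:** Let $\mathcal M(G)$ have $\mu$ states, so that $\mu\le2^{|G|+2}$. A collapsed stack has length at most $\mu$. An accepting path can therefore be guessed and checked, one transition at a time, in space polynomial in $\mu+|G|+|w|$. Savitch's theorem [12], that nondeterministic space $s$ is contained in deterministic space $O(s^2)$, gives both upper bounds.

For the first lower bound, fix an EXPSPACE-complete language that a deterministic one-tape machine decides in $2^{|y|}$ cells on input $y$. Such a language exists by padding. Let $\mathcal T$ be this machine, with $y$ on its work tape and consuming no input.

Take the least $n\ge\log_2|\Delta|$ for which $2^n$ is at least the space bound. An accepting computation repeats no configuration, so it has at most $|\Delta|^{2^n}\le2^N$ steps. Thus $L_n(\mathcal T,y)$ is $\{\epsilon\}$ if $y$ is accepted and is empty otherwise. Proposition 3 gives the reduction.

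For the second lower bound, start instead with a PSPACE-complete language decided in linear space. Then $n=O(\log|y|)$, so $\mathcal M(G)$ has polynomial size and can be computed in polynomial time. ∎

The two languages in restriction 3 have DFAs with two and six states. Nevertheless, by the space hierarchy theorem, there is a constant $c>0$ such that every algorithm computing the minimized approximation uses space at least $2^{|G|^c}$ on infinitely many of these grammars. By restriction 2, grammar decomposition does not help.

The same construction also produces approximations that remain large after minimization.

**Proposition 5.** *The language $L(\mathcal F(G))$ always has an NFA with $2^{2^{O(|G|)}}$ states and a DFA with $2^{2^{2^{O(|G|)}}}$ states. For all large $n$ there is a strongly connected grammar of size $O(n)$ generating $\Lambda$ whose approximation needs at least $2^{2^n}$ states in any NFA and $2^{2^{2^n}}$ in any DFA.*

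**Proof:** There are at most $\mu^\mu$ collapsed stacks, which gives the upper bounds.

For the lower bounds, put $K=2^{\lfloor N/2\rfloor}\ge2^{2^n}$. Let $\mathcal T$ accept the binary strings whose $K$th symbol from the end is 1. It guesses that symbol and counts the remaining ones in binary on half of its tape. On inputs of length at most $2K$ this takes $O(N^2+NK)$ steps, which is less than $2^N$ for large $n$.

Apply Proposition 3 with $y$ empty. If $u,v\in\{0,1\}^K$ differ in place $i$, the approximation accepts exactly one of $w_0u0^{i-1}$ and $w_0v0^{i-1}$. A DFA therefore needs $2^K$ states, and by the subset construction an NFA needs $K$. ∎

In Proposition 5, almost all the states are spent on errors. One might still hope for a method that always produces a smaller automaton and filters at least as well as the basic algorithm. Our counters exclude this too.

**Proposition 6.** *There are grammars $G_n$ of size $O(n)$ over a fixed alphabet such that every regular language $L$ with $L(G_n)\subseteq L\subseteq L(\mathcal F(G_n))$ needs at least $2^{2^n}$ states in any NFA and $2^{2^{2^n}}$ in any DFA.*

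**Proof:** Let $\Phi$ contain two terminals for each piece of $\mathrm{suc}$, both acting on counter atoms as that piece does. Let $U$ be the set of the $2^N$ strings in $\Phi^N$ that lead from $\kappa_0$ to $\kappa_N$. With $g$ ranging over $\Phi$ and $x$ over $\Phi\cup\{c\}$, the rules of $G_n$ are

$$\begin{array}{ll}
S\to WcA,&S\to WcP_p\quad(p\in\kappa_0),\\
A\to gAg\mid cWd,&P_p\to gP_{g(p)}\ \mid\ ]\,,\\
W\to x\mid Wx.&
\end{array}$$

For $Y=\{u_1,\ldots,u_r\}\subseteq U$, put $w_Y=cc\,u_1c\,u_2c\cdots u_rc\,cd$. For $v\in U$, with reversal $v^R$, the string $w_Yv^R$ is a sentence exactly when $v\in Y$. We show that the approximation makes no error on these strings.

Every path label of length greater than two starting at $s_0$ has the form $Wc\gamma\beta$, with $\gamma\in\Phi^*$ and $|\beta|\le3$. Suppose that $\delta(s_0,\alpha)$ lies on a cycle labeled $\lambda$. All the strings $\alpha\lambda^i$ then label paths, so $\lambda\in\Phi^+$ and $\alpha=Wc\gamma$ for some $\gamma\in\Phi^*$.

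That state expects $P_p$ exactly for the atoms $p$ in the image of $\kappa_0$ under $\gamma$. If $\gamma$ were a prefix of a member of $U$, this image would be $\kappa_{|\gamma|}$, and $\lambda$ would map it onto itself. This is impossible, since the orbit of $\kappa_0$ has no repetition.

On the other hand, suppose that the ordinary shift-reduce recognizer, run on $w_Yv^R$, builds a stack beginning with $Wc\gamma$. Then $c\gamma$ is a substring of the input, so $\gamma$ is a prefix of a member of $U$. Hence its stacks contain no state that lies on a cycle.

No push on this input collapses a stack, and by Proposition 1 each pop has only its ordinary result. By induction, every run of $\mathcal F(G_n)$ on this input is a run of the recognizer.

It follows that $w_Yv^R\in L$ exactly when $v\in Y$. The $2^{2^N}$ strings $w_Y$ are therefore pairwise distinguishable, and both bounds follow from $N\ge2^n$. ∎

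## 5 Informal Analysis

The two parts of Proposition 4 separate the costs of the method. The LR(0) construction turns a small grammar into an exponentially large graph, and loop collapsing turns the vertices of that graph into usable memory. Pereira and Wright found unfolding more troublesome in practice than the LR(0) construction. The PSPACE bound shows that the difficulty remains when the characteristic machine is small.

The hardness does not come from the input string. If $\epsilon$-rules are allowed, we may make $\vdash$, $\circ$ and $\dashv$ into nonterminals that rewrite only to $\epsilon$. The graph of the characteristic machine is unchanged, and the shifts of these symbols become reductions. It is then EXPSPACE-complete to decide whether the approximation accepts the empty string.

These are worst-case results. Our grammars are artificial and highly ambiguous, and we make no claim about the cost of the method on typical linguistic grammars.

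## 6 Related Work and Conclusions

Pereira and Wright [10] identify the stages at which their construction can grow exponentially. Nederhof [9, §4.4] combines the LR(0) construction, unfolding and determinization into a triply exponential upper bound, so the first sentence of Proposition 5 is known. Those analyses concern the automata that the algorithm builds, and leave room for a better way to compute the same language.

Grimley Evans [2] gives grammars whose final automaton has exponential size. A doubly exponential DFA bound follows from succinct grammars for finite languages [7; 1, Theorem 7], since the approximation is exact on nonrecursive grammars. That argument cannot give more, because every non-self-embedding grammar has an exponential NFA and a doubly exponential DFA [11]. Propositions 5 and 6 raise both bounds by one exponential. We know of no earlier study of the membership problem.

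Other approximations behave quite differently. That of Mohri and Nederhof [8] is given by an efficient grammar transformation, so its membership problem is solvable in polynomial time. Proposition 4 shows that no polynomial-time transformation of CFGs can reproduce the loop-collapsing approximation. The subword closure of a CFG always has an exponential NFA [1].

Several of our ingredients are borrowed. Loop collapsing is the loop erasure of Lawler [4], and the unfolded machine is what semigroup theorists call the McCammond expansion [5]. The halving of computations is Savitch's [12]. Tracking a large configuration with many small automata is in the spirit of Kozen [3], and exponential lower bounds for LR machines are classical [13]. The set-membership language in Proposition 6 is in the style of Meyer and Fischer [7]. The closest hardness result we know of is the NP-completeness of finding a simple path under a regular constraint [6]. That problem asks for one path, whereas a walker repeatedly erases and rebuilds its path.

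Two questions remain. We do not know the complexity of membership for LR($k$) grammars. It would also be useful to find a stack congruence that handles the linguistic examples of [10] as well as loop collapsing does, but admits an efficient membership test.
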